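\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1 :}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{An integral test for prediction in functional linear regression
with functional outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the model $Y=SX+\varepsilon$ in a Hilbert space, where $S$ is a
Hilbert--Schmidt operator, $\E\|X\|^2<\infty$ and the noise has bounded
conditional variance. No regularity is assumed. Put
$\psi_n=n^{-1/2}+n^{-1}\E\max_{i\le n}\|X_i\|^2$. We show that the prediction
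risks $R_n$ of an averaged ridge estimator always satisfy
$\sum_n(\psi_n^{-1}-\psi_{n-1}^{-1})\sup_{m\ge n}R_m<\infty$. For Gaussian noise
and every nonzero law of $\|X\|$ this cannot be improved: any sequence for which
the series converges is, for some input, a lower bound that every estimator
meets at some fixed $S$ for all large $n$. The weights are of order $n^{-1/2}$
exactly when $\|X\|$ has a weak fourth moment. It follows that the universal rate
$n^{-1/2}(\log n)^{-1}$ stated by Crambes and Mas (2009) is unattainable, even
for Gaussian inputs with convex eigenvalues, although under their assumptions it
holds outside a thin set of sample sizes. We also find the corresponding test
for the minimax risk at a fixed input with four moments. Under a bound on the
eighth moment, the exact minimax constant for the tail of $\sum_nR_n/\sqrt n$
is $\pi$.
\end{abstract}

\section{Introduction}

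\subsection{The model}

Rates of convergence in functional data analysis usually rest on two conditions:
a rate of decay for the eigenvalues of the input, and a degree of smoothness for
the parameter. Neither is easy to check on data. This article determines what
can be guaranteed when both are dropped.

Let $H$ be an infinite-dimensional separable real Hilbert space, for instance
$L^2([0,1])$. We observe independent copies $(X_i,Y_i)_{1\le i\le n}$ of a pair
with values in $H\times H$ such that
\begin{equation}
Y=SX+\varepsilon,\qquad \E(\varepsilon|X)=0. \label{model}
\end{equation}
The unknown $S$ belongs to the space $\mathcal L_2$ of Hilbert--Schmidt
operators, whose norm is $\|\cdot\|_2$. We write
$f\otimes g=\langle g,\cdot\rangle f$, and $A\preceq B$ means that $B-A$ is
positive semidefinite. The eigenvalues of $\Gamma=\E(X\otimes X)$ are denoted by
$\lambda_j$.

A predictor is any map $\widehat f_n:H\to H$, linear or not, built measurably
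from the first $n$ observations. Its loss and risk are
\begin{equation*}
\ell_n=\int\|\widehat f_n(x)-Sx\|^2\,\Prob_X(dx),\qquad
R_n=R_n(\widehat f_n)=\E\,\ell_n .
\end{equation*}

Crambes and Mas (2009) studied this risk for the estimator based on functional
PCA. Their Proposition 8 (we follow the numbering of the arXiv version) states
that it is $O(n^{-1/2}(\log n)^{-1})$, uniformly over balls of $\mathcal L_2$.
Only moment conditions and convexity of the eigenvalues are required. We ask how
far a bound of this kind can be pushed. The answer is not a single rate but the
convergence of a series, and the rate of Crambes and Mas lies on the boundary of
convergence.

\subsection{Estimation}

Set $\Gamma_n=n^{-1}\sum_{i\le n}X_i\otimes X_i$ and
$\Delta_n=n^{-1}\sum_{i\le n}Y_i\otimes X_i$. Let
$(\widehat\lambda_j,\widehat e_j)$ be the eigenelements of $\Gamma_n$. We use the
three classical regularizations listed by Crambes and Mas. The ridge estimator
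and its average are
\begin{equation*}
S_n^{\rm r}=\Delta_n(\Gamma_n+n^{-1/2}I)^{-1},\qquad
\overline S_n=\frac1{\lceil n/2\rceil}\sum_{n/2<m\le n}S_m^{\rm r}.
\end{equation*}
The spectral cut estimator is theirs, with a dimension read off the empirical
eigenvalues:
\begin{equation*}
S_n^{\rm c}=\Delta_n\Gamma_n^\dag,\qquad
\Gamma_n^\dag=\sum_{j:\,\widehat\lambda_j\ge n^{-1/2}}
\widehat\lambda_j^{-1}\,\widehat e_j\otimes\widehat e_j .
\end{equation*}
None of these has a parameter left to tune. For the exact constant we need the
Tikhonov estimator
$S_n^{\rm t}=\Delta_n\Gamma_n(\Gamma_n^2+\tau_n^2I)^{-1}$, where $\tau_n>0$.

\subsection{Lower bounds at a fixed parameter}

In a minimax lower bound the unfavourable parameter changes with $n$. The
following notion asks for one parameter that is unfavourable at all large sample
sizes.

\begin{definition}
Fix the laws of the input and of the noise. A sequence $r=(r_n)$ of positive
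numbers is a \emph{floor} if, for every sequence of predictors, there is
$S\in\mathcal L_2$ such that $\liminf_nR_n/r_n>0$. The predictors may depend on
both laws.
\end{definition}

Let $\mu$ be the law of $\|X\|$. It determines the quantities
\begin{equation*}
M_n=\E\max_{i\le n}\|X_i\|^2,\qquad
\psi_n=\frac1{\sqrt n}+\frac{M_n}n,\qquad
w_n=\frac1{\psi_n}-\frac1{\psi_{n-1}},
\end{equation*}
with $w_1=1/\psi_1$. If $\E\|X\|^2<\infty$, then $\psi_n$ decreases to zero. For
a nonnegative sequence $r$ we put
\begin{equation*}
r_n^*=\sup_{m\ge n}r_m,\qquad \mathcal I_\mu(r)=\sum_{n\ge1}w_nr_n^* .
\end{equation*}

\subsection{Assumptions}

\textbf{Assumptions on $S$ and $X$.} Throughout, $S\in\mathcal L_2$ and
$0<\E\|X\|^2<\infty$. Higher moments are stated where they are used. We do not
assume that the Karhunen--Lo\`eve scores are independent or have bounded
kurtosis, and we put no condition on the spectrum.

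\medskip\noindent
\textbf{Assumptions on the noise.} Throughout,
$\E(\|\varepsilon\|^2|X)\le\sigma^2$ almost surely. Lower bounds are proved
under the following condition.
\begin{itemize}
\item[(G)] The noise is centered, Gaussian and independent of $X$, with a fixed
covariance operator $\Gamma_\varepsilon\ne0$, and
$\sigma^2=\tr\Gamma_\varepsilon$.
\end{itemize}

\section{Asymptotic results}

\subsection{Mean square prediction error and optimality}

We begin with an inequality valid for every input with a second moment.

\begin{theorem}\label{upper}
There is a numerical constant $C$ such that
\begin{equation*}
\sum_{n\ge1}w_n\sup_{m\ge n}R_m(\overline S_m)
+\sum_{n\ge1}w_nR_n(S_n^{\rm r})
\le C\left(\|S\|_2^2+\sigma^2\tr\Gamma\right).
\end{equation*}
In particular $R_n(\overline S_n)\le C(\|S\|_2^2+\sigma^2\tr\Gamma)\psi_n$, and
$R_n(\overline S_n)=o(\psi_n)$ in each fixed model.
\end{theorem}

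The main lower bound is a converse for every law of $\|X\|$.

\begin{theorem}\label{lower}
Assume (G). Let $\mu$ be a law on $[0,\infty)$ with $0<\int t^2d\mu<\infty$, and
let $r$ be a positive sequence with $\mathcal I_\mu(r)<\infty$. There exist a
centered input with $\|X\|\sim\mu$ and a probability $\Pi$ on the unit ball of
$\mathcal L_2$ such that, for every sequence of predictors,
\begin{equation*}
\lim_{n\to\infty}R_n/r_n=+\infty\qquad\text{for $\Pi$-almost every }S.
\end{equation*}
\end{theorem}

\begin{corollary}\label{test}
Assume (G) and let $\mu$ be as above.
\begin{enumerate}
\item[(i)] A positive sequence $r$ is a floor for some input with
$\|X\|\sim\mu$ if and only if $\mathcal I_\mu(r)<\infty$.
\item[(ii)] The minimax risk over all inputs with $\|X\|\sim\mu$ and all
$\|S\|_2\le1$ is of exact order $\psi_n$ as $n\to\infty$.
\item[(iii)] The criterion in (i) is equivalent, for all $r$, to
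\begin{equation}
\sum_{n\ge1}\frac{r_n^*}{\sqrt n}<\infty \label{root}
\end{equation}
if and only if $\sup_{t>0}t^4\,\Prob(\|X\|>t)<\infty$.
\end{enumerate}
\end{corollary}

Thus $\overline S_n$, which does not use $\mu$, attains the limit for all $\mu$
at once. The minimax rate $\psi_n$ is never a floor. No slowest floor exists
either, since a convergent series remains convergent after multiplication by a
suitable sequence tending to infinity.

\begin{remark}
The proof of Theorem \ref{lower} uses the infinite dimension of the output to
handle the term $M_n/n$. We do not claim that theorem for real outputs. Theorem
\ref{upper} does cover real outputs. It therefore applies to kernel ridge
regression with an unbounded kernel of finite trace, when the regression function
lies in the (separable) reproducing kernel Hilbert space.
\end{remark}

\subsection{Gaussian inputs and the logarithmic factor}

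The inputs built for Theorem \ref{lower} have dependent scores. We now show that
(\ref{root}) is also the exact criterion within the framework of Crambes and Mas,
and that their estimator meets it. Call an input \emph{convex Gaussian} if it is
centered and Gaussian, $\Gamma$ is injective with trace one, and
$\lambda_j=\lambda(j)$ for a strictly decreasing convex function $\lambda$. Such
an input satisfies all their assumptions. Conversely, their moment assumption
implies $\E\|X\|^8<\infty$, by Minkowski's inequality.

\begin{theorem}\label{gauss}
(i) If $\E\|X\|^8<\infty$, the sequence $r_n=R_n(S_n^{\rm c})$ satisfies
(\ref{root}).

(ii) Assume (G) and let $r$ be a positive sequence satisfying (\ref{root}).
There exist a convex Gaussian input and a probability $\Pi$ on the rank one
operators of norm at most one with the following property. For every sequence of
predictors and $\Pi$-almost every $S$, we have $\ell_n/r_n\to\infty$ almost
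surely and $R_n/r_n\to\infty$.
\end{theorem}

The operators in (ii) have a common range, so this part also holds for real
outputs.

\begin{corollary}\label{logs}
(i) If $\E\|X\|^8<\infty$, then $R_n(S_n^{\rm c})=o(n^{-1/2})$. For every
$\delta>0$, the set $\mathcal E_\delta$ of those $n\ge2$ with
$R_n(S_n^{\rm c})>\delta/(\sqrt n\log n)$ satisfies
$\sum_{n\in\mathcal E_\delta}1/(n\log n)<\infty$.

(ii) Assume (G) and let $\theta_n>0$ tend to zero. There is a convex Gaussian
input for which every sequence of predictors has
$\limsup_n\sqrt nR_n/\theta_n=\infty$ at some $S$ with $\|S\|_2\le1$.

(iii) Under (G), $n^{-1/2}(\log(n+1))^{-b}$ is a floor for some convex Gaussian
input if and only if $b>1$.
\end{corollary}

\begin{remark}
Take $\theta_n=1/\log(n+1)$ in (ii). Then the rate in Proposition 8 of Crambes and
Mas (2009) fails for every estimator, even without uniformity in $S$. Their
argument bounds the summable sequences $\lambda_j$ and $\|Se_j\|^2$, where $e_j$
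are the eigenvectors of $\Gamma$, by a multiple of $1/(j\log j)$. Summability
gives such a bound only along a subsequence. Part (i) shows in what sense their
rate is correct.
\end{remark}

That proposition concerns a fixed input and the worst $S$ in a ball. This
intermediate problem has its own test. Let
$\mathcal R_n=\inf_{\widehat f_n}\sup_{\|S\|_2\le1}R_n(\widehat f_n)$, the laws of
the input and of the noise being fixed.

\begin{theorem}\label{ball}
Assume (G).
\begin{enumerate}
\item[(i)] If $\E\|X\|^4<\infty$, then $\sum_n\mathcal R_n^2<\infty$.
\item[(ii)] If $r$ is positive and nonincreasing with $\sum_nr_n^2<\infty$, then
$\liminf_n\mathcal R_n/r_n>0$ for some convex Gaussian input.
\item[(iii)] If $\int t^2d\mu<\infty=\int t^4d\mu$, then
$\sum_n\mathcal R_n^2=\infty$ for some input with $\|X\|\sim\mu$.
\end{enumerate}
\end{theorem}

The critical power of the logarithm is therefore $1/2$ over the ball and $1$ at a
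fixed parameter.

\subsection{Exact constant}

Fix $L,T>0$ and $K\ge105\,T^4$. Let $\mathcal M$ be the set of models with
$\|S\|_2\le L$, $\E\|X\|^2\le T$ and $\E\|X\|^8\le K$. The condition on $K$
ensures that every centered Gaussian input with $\tr\Gamma\le T$ is allowed.

\begin{theorem}\label{constant}
Assume (G) and take $\tau_n=\sigma\sqrt T/(L\sqrt n)$. For every $N\ge1$,
\begin{equation*}
\pi\sigma L\sqrt T\le
\inf_{(\widehat f_n)}\sup_{\mathcal M}\sum_{n\ge N}\frac{R_n(\widehat f_n)}{\sqrt n}
\le\sup_{\mathcal M}\sum_{n\ge N}\frac{R_n(S_n^{\rm t})}{\sqrt n}
\le\pi\sigma L\sqrt T+\frac{C}{N^{1/16}},
\end{equation*}
where $C$ depends only on $\sigma$, $L$, $T$ and $K$.
\end{theorem}

The tail of the series tends to zero in each model, but its worst-case value does
not. The limit is attained by a Tikhonov estimator that uses only the bound $T$ on
the trace of $\Gamma$, together with $\sigma$ and $L$.

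\subsection{Comparison with existing results - Conclusion}

Minimax rates under spectral and smoothness conditions are given by Crambes and
Mas (2009), Cardot and Johannes (2010), Cai and Yuan (2012) and Blanchard and
M\"ucke (2018). Imaizumi and Kato (2018) treat the estimation of the kernel of
$S$. Hucker and Wahl (2023) bound the risk of principal component regression in
terms of the whole spectrum for sub-Gaussian inputs, and Kim, Fu, Bartlett, Lee
and Wu (2026) give sharper upper and lower bounds for that method. These results
bound the risk at each sample size. Ours constrain the risks of one model
\emph{across} sample sizes.

The closest lower bounds are the individual lower rates of Antos, Gy\"orfi and
Kohler (2000) and, for regression in Hilbert spaces, of Caponnetto and De Vito
(2007). They hold along a subsequence of sample sizes, for rates slightly faster
than the minimax rate. We borrow from this line of work the use of infinitely many
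independent blocks of random signs. That a fixed parameter can be easier than the
minimax rate suggests is the superefficiency studied by Brown, Low and Zhao (1997).
It is also the starting point of Bousquet, Hanneke, Moran, van Handel and
Yehudayoff (2021) in classification. Corollary \ref{test} gives a necessary and
sufficient condition. Since $r$ need not be monotone, it covers bounds along a
subsequence as well as bounds for all large $n$.

In a sequence model with known eigenvalues, the convergence of $\sum R_n/\sqrt n$
reduces to the identity $\int_0^\infty\lambda(\lambda+\alpha)^{-2}d\alpha=1$.
Identities of this type are classical in interpolation theory (Lions and Magenes,
1972); see Neubauer (1997) for related converse results in regularization. The
difficulty here is that $\Gamma_n$ changes with $n$ and, with only two moments,
need not be close to $\Gamma$ at the scale $n^{-1/2}$. Zhang (2003) and Mourtada
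and Rosasco (2022) analyse ridge regression through exchangeability. The latter
combine it with the Sherman--Morrison formula and operator convexity for bounded
inputs, and our proof of Theorem \ref{ball}(i) follows their leave-one-out method.
Lemma \ref{key} below turns these tools into an inequality between two sample
sizes. This inequality telescopes, like the potentials of online prediction
(Cesa-Bianchi, Long and Warmuth, 1996). The Gaussian prior used for Theorem
\ref{constant} is the device of Pinsker (1980).

To our knowledge the two tests, their moment thresholds and the constant $\pi$ are
new. We leave open the floors for real outputs when the weak fourth moment is
infinite, and the exact constant under fewer than eight moments.

\section{Mathematical derivations}

From now on $X$ is independent of the sample and $U=\|X\|^2$. Let $a$ be the
nonincreasing function on $(0,1)$ such that $a(V)$ has the law of $U$ when $V$ is
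uniform. The letters $c$ and $C$ denote positive constants that do not depend on
the sample size or on block indices.

\subsection{Preliminary material}

\begin{lemma}\label{tails}
The sequence $\psi_n$ decreases to zero and $n\psi_n$ increases. Moreover
\begin{equation*}
\frac{M_n}n\le\int_0^{1/n}a\le\frac{2M_n}n,\qquad
\E\left(U\one_{U>2M_n}\right)\le\frac{2M_n}n .
\end{equation*}
\end{lemma}

\pf{Proof} With $q(t)=\Prob(U>t)$ we have $M_n=\int_0^\infty[1-(1-q(t))^n]dt$. The
integrand is nondecreasing in $n$. After division by $n$ it decreases to zero and
is dominated by $q$. This gives the first claims. The integrand also lies between
$(1-e^{-1})\min(1,nq)$ and $\min(1,nq)$, and
$\int_0^\infty\min(1/n,q(t))dt=\int_0^{1/n}a$. Finally, Markov's inequality gives
$1-(1-q(2M_n))^n\le1/2$. Hence $q(2M_n)\le1/n$ and
$\E(U\one_{U>2M_n})\le\int_0^{1/n}a$. \done

We group the sample sizes according to the value of $\psi_n$. Put $n_0=1$ and
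\begin{equation*}
p_k=\psi_{n_k},\qquad n_{k+1}=\min\{n:\psi_n\le p_k/2\},\qquad
\mathcal B_k=\{n_k,\dots,n_{k+1}-1\}.
\end{equation*}
Since $n\psi_n$ increases, we have $\psi_n\ge\psi_{n-1}/2$ and
\begin{equation}
n_{k+1}\ge2n_k,\qquad \frac{p_k}4\le p_{k+1}\le\frac{p_k}2,\qquad
w_n\le\frac1{n\psi_n},\qquad \sum_{n<n_{k+1}}w_n\le\frac2{p_k}. \label{blocks}
\end{equation}

\begin{lemma}\label{condense}
For $r\ge0$ let $\rho_k=\max_{n\in\mathcal B_k}r_n$. Then
$\frac12\sum_k\rho_k/p_k\le\mathcal I_\mu(r)\le2\sum_k\rho_k/p_k$.
\end{lemma}

\pf{Proof} The upper bound follows from $r_n^*\le\sum_{k:\,n<n_{k+1}}\rho_k$ and
(\ref{blocks}). For the lower bound, $w_1r_1^*\ge\rho_0/p_0$. For $k\ge1$, the
terms with $n_{k-1}<n\le n_k$ add up to at least
$\rho_k(1/p_k-1/p_{k-1})\ge\rho_k/(2p_k)$. \done

The same proof applies when $\psi_n$ is replaced by $n^{-1/2}$. In that case
$n_k=4^k$, $p_k=2^{-k}$, and (\ref{root}) is equivalent to
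$\sum_k2^k\rho_k<\infty$.

The next lemma is the main tool for the upper bounds. Put $G_0=0$ and
\begin{equation*}
G_n=\sqrt n\,\Gamma_n,\qquad D_n=(I+G_n)^{-1},\qquad
\Phi_n=\E D_n,\qquad J_n=\E(G_nD_n^2).
\end{equation*}

\begin{lemma}\label{key}
For $0\le n<m$,
\begin{equation}
\Phi_n-\Phi_m\succeq\left(1-\sqrt{n/m}\right)J_m+\E(D_n-D_m)^2 . \label{pyth}
\end{equation}
For $n\ge1$,
\begin{equation}
\E\,\frac{D_nX\otimes D_nX}{\sqrt n+U}\preceq3(\Phi_n-\Phi_{n+1}). \label{step}
\end{equation}
\end{lemma}

\pf{Proof} Expanding the last product shows that
\begin{equation*}
D_n-D_m=D_m(G_m-G_n)D_m+(D_n-D_m)(I+G_n)(D_n-D_m).
\end{equation*}
The operator $D_m$ is a symmetric function of $X_1,\dots,X_m$. So
$\E[D_m(X_i\otimes X_i)D_m]$ is the same for all $i\le m$, and
$\E(D_mG_nD_m)=\sqrt{n/m}\,J_m$. Since $G_n\succeq0$, we obtain (\ref{pyth}).

For (\ref{step}) we may take $X=X_{n+1}$. Let $s=\sqrt{(n+1)/n}$ and
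$D'=(I+sG_{n+1})^{-1}$. As $sG_{n+1}=G_n+n^{-1/2}X\otimes X$, the Sherman--Morrison
formula gives
\begin{equation*}
D_n-D'=\frac{D_nX\otimes D_nX}{\sqrt n+\langle X,D_nX\rangle}
\succeq\frac{D_nX\otimes D_nX}{\sqrt n+U}.
\end{equation*}
By functional calculus, $D_{n+1}-D'\preceq(s-1)G_{n+1}D_{n+1}^2$. By (\ref{pyth}),
$(s-1)J_{n+1}\preceq s(\Phi_n-\Phi_{n+1})$. Hence
$\E(D_n-D')\preceq(1+s)(\Phi_n-\Phi_{n+1})$, and $1+s\le3$. \done

For the lower bounds we need a version of Assouad's argument with a small
probability of failure. Under (G), let $u$ be a unit eigenvector of
$\Gamma_\varepsilon$ with eigenvalue $\sigma_1^2>0$.

\begin{lemma}\label{cube}
Assume (G). Let $e_1,\dots,e_d$ be any orthonormal eigenvectors of $\Gamma$, with
positive eigenvalues $\lambda_1,\dots,\lambda_d$, and put
$\xi_j(x)=\langle x,e_j\rangle/\sqrt{\lambda_j}$. Suppose that
$\zeta_\omega=d^{-1/2}\sum_j\omega_j\xi_j$ satisfies
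$\E\zeta_\omega(X)^4\le\kappa$ for all $\omega\in\{-1,1\}^d$. Let $m\ge1$ and
$0<\gamma\le\sigma_1^2/(32m)$. Let $S$ be random, with
\begin{equation}
Se_j=\omega_j\sqrt{\gamma/\lambda_j}\;u\qquad(1\le j\le d), \label{signs}
\end{equation}
where $\omega$ is uniform and independent of the restriction of $S$ to
$\{e_1,\dots,e_d\}^\perp$. Then, for any predictors, under the joint law of $S$
and the data,
\begin{equation*}
\Prob\left(\min_{n\le m}\ell_n<\gamma d/4\right)\le\frac\kappa m+me^{-d/32}.
\end{equation*}
\end{lemma}

\pf{Proof} We condition on the rest of $S$. The functions $\xi_ju$ are orthonormal
in $L^2(\Prob_X;H)$, and the coefficients of $x\mapsto Sx$ on them are
$\omega_j\sqrt\gamma$. Let $\widehat\omega_j\in\{-1,1\}$ be the sign of the
corresponding coefficient of $\widehat f_n$. By Bessel's inequality,
$\ell_n<\gamma d/4$ implies the event $A_n$ that fewer than $d/4$ of these signs
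are wrong.

Let $F=\{\sum_{i\le m}\zeta_\omega(X_i)^2\le2m\}$. Since $\E\zeta_\omega(X)^2=1$,
Chebyshev's inequality gives $\Prob(F^c)\le\kappa/m$. Let $\Prob_0$ be the law
under which $\omega$ is still uniform but the $m$ observations are generated with
$Se_1=\dots=Se_d=0$. Hoeffding's inequality gives $\Prob_0(A_n)\le e^{-d/8}$.

Passing from $\Prob_0$ to $\Prob$ shifts $\langle Y_i,u\rangle$ by
$\sqrt{\gamma d}\,\zeta_\omega(X_i)$. The noise in this coordinate has variance
$\sigma_1^2$ and is independent of the remaining noise. The likelihood ratio
$\Lambda$ therefore satisfies, on $F$,
\begin{equation*}
\E_0(\Lambda^2|\omega,X_1,\dots,X_m)
=\exp\Big(\frac{\gamma d}{\sigma_1^2}\sum_{i\le m}\zeta_\omega(X_i)^2\Big)
\le e^{d/16}.
\end{equation*}
By the Cauchy--Schwarz inequality, $\Prob(A_n\cap F)\le e^{-d/32}$. It remains to
sum over $n\le m$. \done

\subsection{Proofs of the main results}

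\pf{Proof of Theorem \ref{upper}} Put $\phi_n=\tr[(S^*S+\sigma^2\Gamma)\Phi_n]$. By
(\ref{pyth}) this nonnegative sequence is nonincreasing, and
$\phi_0=\|S\|_2^2+\sigma^2\tr\Gamma$. From
$S_n^{\rm r}-S=-SD_n+n^{-1/2}\sum_{i\le n}\varepsilon_i\otimes D_nX_i$ we get
\begin{equation*}
R_n(S_n^{\rm r})\le\E\|SD_nX\|^2+\sigma^2n^{-1/2}\tr(\Gamma J_n).
\end{equation*}
Since $1-\sqrt{1-1/n}\ge1/(2n)$, Lemma \ref{key} yields, for $n,m\ge1$ and
$t\ge0$,
\begin{align}
\sigma^2n^{-1/2}\tr(\Gamma J_n)&\le2\sqrt n\,(\phi_{n-1}-\phi_n), \label{var}\\
\E\left(\|SD_nX\|^2\one_{U\le t}\right)&\le3(\sqrt n+t)(\phi_n-\phi_{n+1}),
\label{light}\\
\E\|S(D_n-D_m)\|_2^2&\le|\phi_n-\phi_m|. \label{move}
\end{align}

Let $t_l=2M_{n_l}$ and $\delta_l=\phi_{n_l}-\phi_{n_{l+1}}$. Fix
$n\in\mathcal B_k$. By (\ref{light}), the event $\{U\le t_k\}$ contributes at most
$6n\psi_n(\phi_n-\phi_{n+1})$ to $\E\|SD_nX\|^2$. Up to a null set, its complement
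is the union over $l>k$ of the events $\{t_{l-1}<U\le t_l\}$, because $M_n$ tends
to the essential supremum of $U$.

On the $l$th of these events we compare $D_n$ with $D_m$ for a later sample size
$m$, at which inputs of this size are covered by (\ref{light}). Since
$n_{l+1}\ge2n_l$, there is $m\in[n_l,2n_l)$ with
$\phi_m-\phi_{m+1}\le\delta_l/n_l$. For this $m$, (\ref{light}) gives
$\E(\|SD_mX\|^2\one_{U\le t_l})\le6p_l\delta_l$. Using (\ref{move}), the
independence of $X$ from the sample, Lemma \ref{tails} and (\ref{blocks}), we find
\begin{align*}
\E\left(\|SD_nX\|^2\one_{t_{l-1}<U\le t_l}\right)
&\le12p_l\delta_l+2(\phi_n-\phi_m)\,\E\left(U\one_{U>t_{l-1}}\right)\\
&\le28\,p_l(\delta_k+\dots+\delta_l).
\end{align*}
Put $h_k=\sum_{j\ge k}p_j\delta_j$. Summing over $l>k$, with
$\sum_{l\ge j}p_l\le2p_j$, and adding (\ref{var}), we obtain
\begin{equation}
R_n(S_n^{\rm r})\le6n\psi_n(\phi_{n-1}-\phi_{n+1})+56h_k
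\qquad(n\in\mathcal B_k). \label{main}
\end{equation}
Moreover $\sum_kh_k/p_k\le\sum_j\delta_j\sum_{k\le j}2^{k-j}\le2\phi_0$. With
(\ref{blocks}), this proves $\sum_nw_nR_n(S_n^{\rm r})\le C\phi_0$.

Set $n_{-1}=0$ and $h_{-1}=h_0$. If $n\in\mathcal B_k$ and $n/2<m\le n$, then
$m\psi_m\le np_k$ and $n_{k-1}<m<n_{k+1}$. Convexity of the loss and (\ref{main})
give
\begin{equation*}
\max_{n\in\mathcal B_k}R_n(\overline S_n)
\le24p_k(\phi_{n_{k-1}}-\phi_{n_{k+1}})+56h_{k-1}.
\end{equation*}
After division by $p_k$, the right side has sum at most $C\phi_0$. Lemma
\ref{condense} gives the stated inequality. The last two claims hold because the
terms of this series are at most $C\phi_0$ and tend to zero, while
$\psi_n>p_k/2$ on $\mathcal B_k$. \done

\pf{Proof of Theorem \ref{lower}} By Lemma \ref{condense},
$\sum_k\rho_k/p_k<\infty$. Choose a summable sequence $y_k\ge(k+1)^{-2}$ with
$y_kp_k/\rho_k\to\infty$, and put $\eta_k=\sum_{j\le k}2^{j-k}y_j$. Then $\eta$ is
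summable, $\eta_k\ge y_k$ and $\eta_{k+1}\ge\eta_k/2$. It suffices to prove that,
for $\Pi$-almost every $S$ and all large $k$,
\begin{equation}
\min_{n\le m_k}R_n\ge c\,\eta_kp_k,\qquad\text{where }m_k=n_{k+1}. \label{goal}
\end{equation}
Let $d_k=\lceil\eta_k\sqrt{m_k}\rceil$. Since $m_k\ge2^{k+1}$, we have
$d_k\ge\sqrt{m_k}/(\log_2m_k)^2$, and therefore
\begin{equation}
\sum_k\frac{d_k}{\sqrt{m_k}}<\infty,\qquad
\sum_k\left(\frac1{\eta_km_k}+m_ke^{-d_k/32}\right)<\infty. \label{sums}
\end{equation}

\emph{The input.} Split an orthonormal basis of $H$ into vectors $e_{kj}$
($k\ge0$, $1\le j\le d_k$) and $g_l$ ($l\ge-1$). Fix $t_*$ with
$\E(U\one_{U\le t_*})>0$. Draw independently a uniform $V$ on $(0,1)$, a fair coin,
a uniform sign, and an index $(k,j)$ with probability proportional to
$m_k^{-1/2}$. The last draw is possible by (\ref{sums}). If the coin shows heads
and $a(V)\le t_*$, put $\Theta=e_{kj}$. Otherwise put $\Theta=g_l$, where
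$1/m_{l+1}<V\le1/m_l$ and $m_{-1}=1$. Let $X=\pm\sqrt{a(V)}\,\Theta$.

This input is centered, $\|X\|\sim\mu$, and $\Gamma$ is diagonal in the chosen
basis. The eigenvalue of $e_{kj}$ is $c_0m_k^{-1/2}$ for a constant $c_0>0$. The
eigenvalue $\nu_l$ of $g_l$ satisfies
\begin{equation*}
\nu_l\ge s_l/2,\qquad s_l=\int_{1/m_{l+1}}^{1/m_l}a .
\end{equation*}

\emph{The prior.} Let $(f_i)$ be an orthonormal basis of $H$. With independent
uniform signs, put $Sg_{-1}=0$ and
\begin{equation*}
Se_{kj}=\omega_{kj}\Big(\frac{c_1}{c_0\sqrt{m_k}}\Big)^{1/2}u,\qquad
Sg_l=\Big(\frac{c_1\eta_l}{m_l}\Big)^{1/2}\sum_{i=1}^{m_l}\omega'_{li}f_i
\quad(l\ge0).
\end{equation*}
By (\ref{sums}) we can choose $0<c_1\le\sigma_1^2/32$ so that $\|S\|_2\le1$. Let
$\Pi$ be the law of $S$.

\emph{Directions hidden by the noise.} Apply Lemma \ref{cube} to $(e_{kj})_j$ with
$m=m_k$ and $\gamma=c_1/m_k$. At most one coordinate of $X$ is nonzero, so
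$\zeta_\omega(X)^2\le t_*\sqrt{m_k}/(c_0d_k)\le C/\eta_k$. We may thus take
$\kappa=C/\eta_k$. By (\ref{sums}) and Fubini's theorem, for $\Pi$-almost every $S$,
\begin{equation}
\sum_k\Prob_S\Big(\min_{n\le m_k}\ell_n<\frac{c_1\eta_k}{4\sqrt{m_k}}\Big)<\infty .
\label{bc}
\end{equation}
Hence $\min_{n\le m_k}R_n\ge c\,\eta_km_k^{-1/2}$ for large $k$.

\emph{Directions not yet observed.} Take $l\ge0$ large enough that $\nu_l>0$. Let
$F_l$ be the event that none of the first $m_l$ inputs has direction $g_l$. It does
not depend on $S$, and $\Prob(F_l)\ge(1-1/m_l)^{m_l}\ge1/4$. The functions
$x\mapsto\nu_l^{-1/2}\langle x,g_l\rangle f_i$, $i\le m_l$, are orthonormal in
$L^2(\Prob_X;H)$. The coefficients of $S$ on them are
$\omega'_{li}(c_1\eta_l\nu_l/m_l)^{1/2}$. Given $F_l$, these signs are independent
of the first $m_l$ observations. The inequalities of Bessel and Hoeffding, used as
in Lemma \ref{cube}, give
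\begin{equation*}
\int\Prob_S\Big(F_l\cap\Big\{\min_{n\le m_l}\ell_n<\frac{c_1\eta_l\nu_l}4\Big\}\Big)
\Pi(dS)\le m_le^{-m_l/8}.
\end{equation*}
The right side is summable, so the integrand tends to zero for $\Pi$-almost every
$S$. For such $S$ and large $l$, we get $\min_{n\le m_l}R_n\ge c\,\eta_ls_l$.

\emph{Conclusion.} Use the last bound with $l=k$ and $l=k+1$, and recall that
$\eta_{k+1}\ge\eta_k/2$. For large $k$,
\begin{equation*}
\min_{n\le m_k}R_n\ge c\,\eta_k\left(m_k^{-1/2}+s_k+s_{k+1}\right).
\end{equation*}
By Lemma \ref{tails} and (\ref{blocks}), the bracket is at least
$\psi_{m_k}-2\psi_{m_{k+2}}=p_{k+1}-2p_{k+3}\ge p_k/8$. This proves (\ref{goal}).
\done

\pf{Proof of Corollary \ref{test}} If $r$ is a floor, then
$r_n\le CR_n(\overline S_n)$ for some $S$ and all large $n$. So
$\mathcal I_\mu(r)<\infty$ by Theorem \ref{upper}. Theorem \ref{lower} gives the
converse, and (i) follows.

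For any integers $N_1<N_2<\cdots$, the sequence
\begin{equation}
r_n=\sum_{i:\,N_i\ge n}2^{-i}\psi_{N_i} \label{stairs}
\end{equation}
has $\mathcal I_\mu(r)=1$. The upper bound in (ii) is part of Theorem \ref{upper}.
If the lower bound failed, there would be sample sizes $N_i$ and predictors with
maximal risk at most $2^{-i}\psi_{N_i}\le r_{N_i}$. This contradicts Theorem
\ref{lower}.

The tail condition in (iii) is equivalent to $a(v)=O(v^{-1/2})$ as $v\to0$. By
Lemma \ref{tails}, this is equivalent to $\psi_n=O(n^{-1/2})$. Both criteria force
$r_n\to0$, and then $\mathcal I_\mu(r)=\sum_n(r_n^*-r_{n+1}^*)/\psi_n$ by Tonelli's
theorem. So convergence depends only on the order of $\psi_n$. As
$\sqrt n-\sqrt{n-1}\asymp n^{-1/2}$, the tail condition is sufficient. If it fails,
choose $N_i$ with $\sqrt{N_i}\,\psi_{N_i}\ge2^i$. Then (\ref{stairs}) violates
(\ref{root}). \done

\pf{Proof of Theorem \ref{gauss}} (i) Let $Q$ be the spectral projection of $G_n$
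on $[0,1)$. By functional calculus,
\begin{equation*}
\Gamma_nQ\preceq4n^{-1/2}G_nD_n^2,\qquad \Gamma_n^\dag\preceq4n^{1/2}G_nD_n^2 .
\end{equation*}
Let $z_n$ be the least $z\ge0$ such that $\Gamma\preceq2\Gamma_n+zI$. Then
\begin{align}
R_n(S_n^{\rm c})
&\le\E\tr(SQ\Gamma QS^*)+\frac{\sigma^2}n\E\tr(\Gamma\Gamma_n^\dag)\notag\\
&\le8n^{-1/2}\tr[(S^*S+\sigma^2\Gamma)J_n]+\|S\|_2^2\,\E z_n\notag\\
&\le32n^{-1/2}(\phi_{\lfloor n/2\rfloor}-\phi_n)+\|S\|_2^2\,\E z_n, \label{cut}
\end{align}
where the last line uses (\ref{pyth}).

To bound $\E z_n$, put $\alpha=n^{-11/20}$, $x_i=(\Gamma+\alpha I)^{-1/2}X_i$ and
$W_i=x_i\otimes x_i-\E(x_i\otimes x_i)$. The $W_i$ are independent and centered, and
$\tr[(W_1W_2)^2]\le\tr(W_1^2W_2^2)$. Their mean $\overline W$ therefore satisfies
\begin{equation*}
\E\tr\overline W^{\,4}\le n^{-3}\E\tr W_1^4+3n^{-2}\|\E W_1^2\|_2^2 .
\end{equation*}
We have $\E\tr W_1^4\le16\,\E\|x_1\|^8\le C\alpha^{-4}$. Also
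$\E W_1^2\preceq\E(\|x_1\|^2x_1\otimes x_1)$ and
$\|\E(x_1\otimes x_1)\|_2^2\le\tr\Gamma/\alpha$. Splitting according to whether
$\|X_1\|^2\le t=\alpha^{-1/6}$ gives
\begin{equation*}
\|\E W_1^2\|_2\le\frac t\alpha\Big(\frac{\tr\Gamma}\alpha\Big)^{1/2}
+\frac{\E U^4}{t^2\alpha^2}\le C\alpha^{-5/3}.
\end{equation*}
So the operator norm of $\overline W$ exceeds $1/2$ with probability at most
$Cn^{-1/6}$. Outside this event, $\Gamma-\Gamma_n\preceq(\Gamma+\alpha I)/2$, that
is, $z_n\le\alpha$. In all cases $z_n\le\|\Gamma_n-\Gamma\|_2$, and
$\E\|\Gamma_n-\Gamma\|_2^2\le\E U^2/n$. The Cauchy--Schwarz inequality gives
$\E z_n\le\alpha+Cn^{-7/12}\le Cn^{-11/20}$. By (\ref{cut}), the maxima of
$\sqrt nR_n(S_n^{\rm c})$ over the blocks $[4^k,4^{k+1})$ are summable. This is
(\ref{root}).

(ii) Define $\eta_k$, $m_k=4^{k+1}$ and $d_k$ as in the proof of Theorem
\ref{lower}, with $n^{-1/2}$ in place of $\psi_n$. Put $b_{-1}=0$,
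$b_k=d_0+\dots+d_k$ and
\begin{equation*}
\lambda(x)=c_0\sum_{k\ge0}m_k^{-1/2}e^{-x/b_k}.
\end{equation*}
This function is strictly decreasing and convex. By (\ref{sums}),
\begin{equation*}
\sum_{j\ge1}\lambda(j)\le c_0\sum_k\frac{b_k}{\sqrt{m_k}}
=2c_0\sum_k\frac{d_k}{\sqrt{m_k}}<\infty .
\end{equation*}
Choose $c_0$ so that $\sum_j\lambda(j)=1$, and let $X$ be the corresponding convex
Gaussian input. On the block $b_{k-1}<j\le b_k$ we have
$\lambda_j\ge c_0e^{-1}m_k^{-1/2}$. Define $S$ on this block by (\ref{signs}), with
$\gamma=c_1/m_k$ and independent signs. Then $S$ has rank one and
$\|S\|_2^2\le Cc_1\sum_kd_k/\sqrt{m_k}\le1$ for $c_1$ small. Lemma \ref{cube}
applies with $\kappa=3$ and gives (\ref{bc}). By the Borel--Cantelli lemma, almost
surely $\ell_n\ge c\,\eta_kp_k$ for all $n\in\mathcal B_k$ and all large $k$. Hence
$\ell_n/r_n\to\infty$, and Fatou's lemma gives $R_n/r_n\to\infty$. \done

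\pf{Proof of Corollary \ref{logs}} Condition (\ref{root}) implies
$\sqrt n\,r_n\to0$, by Lemma \ref{condense}. On $\mathcal E_\delta$ we have
$1/(n\log n)\le R_n(S_n^{\rm c})/(\delta\sqrt n)$. So (i) follows from Theorem
\ref{gauss}(i). For (ii), choose $N_i$ with $\theta_{N_i}\le2^{-i}$ and apply
Theorem \ref{gauss}(ii) to (\ref{stairs}), with $N_i^{-1/2}$ in place of
$\psi_{N_i}$. Finally, the sequence in (iii) satisfies (\ref{root}) exactly when
$b>1$, and both parts of Theorem \ref{gauss} apply. \done

In the remaining proofs we use the Hoffman--Wielandt inequality (Bhatia and Elsner,
1994): if $A$ and $B$ are positive Hilbert--Schmidt operators with eigenvalues in
decreasing order, then $\sum_j(\lambda_j(A)-\lambda_j(B))^2\le\|A-B\|_2^2$. For a
Lipschitz function $f$ with $f(0)=0$, it gives
\begin{equation}
\|f(A)\|_2\le\|f(B)\|_2+\mathrm{Lip}(f)\,\|A-B\|_2 . \label{hw}
\end{equation}

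\pf{Proof of Theorem \ref{ball}} (i) Let $\alpha\ge2M_n/n$ and consider
$\Delta_n(\Gamma_n+\alpha I)^{-1}$. Take $X=X_{n+1}$ and put $A=n\Gamma_n$,
$A'=A+X\otimes X$ and $v=(A+n\alpha I)^{-1}X$. Given the inputs, the mean square
error at $X$ is at most
\begin{equation*}
(n\alpha)^2\|Sv\|^2+\sigma^2\langle Av,v\rangle\le U\Big(1+\frac{\sigma^2}{n\alpha}\Big).
\end{equation*}
By Lemma \ref{tails}, the event $\{U>2M_n\}$ contributes at most
$\alpha+\sigma^2/n$ to the risk.

On the complement, $v=(1+\langle X,v\rangle)(A'+n\alpha I)^{-1}X$ with
$0\le\langle X,v\rangle\le1$. Bound $A$ by $A'$ and use the exchangeability of the
$n+1$ inputs. The contribution of $\{U\le2M_n\}$ is then at most
\begin{equation*}
\frac4{n+1}\,\E\Big[(n\alpha)^2\tr\big(SA'(A'+n\alpha I)^{-2}S^*\big)
+\sigma^2\|A'(A'+n\alpha I)^{-1}\|_2^2\Big].
\end{equation*}
The first term in the bracket is at most $n\alpha/4$. For the second,
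$A'(A'+n\alpha I)^{-1}\preceq2f(\Gamma_{n+1})$ with $f(x)=x/(x+\alpha)$, and
(\ref{hw}) applies. With
$\mathcal N(\alpha)=\sum_j\lambda_j^2/(\lambda_j+\alpha)^2$, we conclude that
\begin{equation*}
\mathcal R_n\le C\Big(\alpha+\frac{1+\mathcal N(\alpha)}n+\frac1{n^2\alpha^2}\Big).
\end{equation*}
Let $\beta_n>0$ solve $\mathcal N(\beta_n)=n\beta_n$, and take
$\alpha=\beta_n+2M_n/n+n^{-2/3}$. Then $\mathcal R_n\le C\alpha$. Since
$\beta_n>x$ if and only if $n<\mathcal N(x)/x$,
\begin{equation*}
\sum_n\beta_n^2=\int_0^\infty2x\,\#\{n:\beta_n>x\}\,dx
\le2\int_0^\infty\mathcal N(x)\,dx=2\tr\Gamma .
\end{equation*}
By Lemma \ref{tails} and Hardy's inequality,
\begin{equation*}
\sum_{n\ge2}\Big(\frac{M_n}n\Big)^2\le\int_0^1\Big(\frac1x\int_0^xa\Big)^2dx
\le4\,\E\|X\|^4 .
\end{equation*}
As $n^{-2/3}$ is also square summable, (i) follows.

(ii) Adding $n^{-2/3}$ to $r_n$, we may assume $r_n\ge n^{-2/3}$. Put
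$d_l=\lceil2^lr_{2^l}\rceil$, so that $2^{l/3}\le d_l\le2^{l+1}r_{2^l}$. Let
$\lambda(x)=c_0\sum_{l\ge0}r_{2^l}e^{-x/d_l}$. Cauchy's condensation test gives
$\sum_lr_{2^l}d_l<\infty$, so a suitable $c_0$ defines a convex Gaussian input.
For $2^l\le n<m=2^{l+1}$, apply Lemma \ref{cube} to the first $d_l$ eigenvectors,
with $\gamma=c_1/m$ and $S=0$ on the others. Then $\|S\|_2^2\le ec_1/c_0\le1$ for
$c_1$ small. For large $l$ the probability in the lemma is below $1/2$, and
$\mathcal R_n\ge\gamma d_l/8\ge c_1r_n/16$.

(iii) Let $(g_l)_{l\ge0}$ be orthonormal. Put $X=\pm\sqrt{a(V)}\,g_l$ when
$2^{-l-1}<V\le2^{-l}$. For $l\ge1$ and $n\le2^l$, with probability at least $1/4$
no input has direction $g_l$. On that event the two operators $\pm g_l\otimes g_l$
produce the same data. Hence $\mathcal R_n\ge\langle\Gamma g_l,g_l\rangle/4\ge
2^{-l-3}a(2^{-l})$, and
\begin{equation*}
\sum_n\mathcal R_n^2\ge c\sum_{l\ge1}2^{-l}a(2^{-l})^2\ge c\int_0^1a^2=\infty .
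\end{equation*}
\done

\pf{Proof of Theorem \ref{constant}} \emph{Upper bound.} All constants are uniform
over $\mathcal M$. Write $\tau=\tau_n$, $\chi(x)=x^2/(x^2+\tau^2)$ and
$h(x)=\chi(x)^2/x$, with $h(0)=0$. Then
\begin{equation*}
R_n(S_n^{\rm t})=\E\|\Gamma^{1/2}(I-\chi(\Gamma_n))S^*\|_2^2
+\frac{\sigma^2}n\,\E\tr(\Gamma h(\Gamma_n)).
\end{equation*}
Let $R_n^0$ be the same expression with $\Gamma$ in place of $\Gamma_n$. In an
eigenbasis $(e_j)$ of $\Gamma$,
\begin{equation*}
R_n^0=\sum_j\lambda_j(1-\chi(\lambda_j))^2\|Se_j\|^2
+\frac{\sigma^2}n\sum_j\chi(\lambda_j)^2
\le\tau L^2+\frac{\sigma^2T}{n\tau}\le\frac C{\sqrt n}.
\end{equation*}
We claim that
\begin{equation}
R_n(S_n^{\rm t})\le R_n^0+Cn^{-9/16}. \label{approx}
\end{equation}
Put $Z=\|\Gamma_n-\Gamma\|_2/\tau$. The bound on the eighth moment gives
$\E Z^4\le C$. We have $h\le\chi/(2\tau)$ and $\mathrm{Lip}(\chi)\le1/\tau$, so by
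(\ref{hw}),
\begin{equation*}
\tr(\Gamma h(\Gamma_n))\le\|\chi(\Gamma_n)\|_2^2+\tfrac12Z\|\chi(\Gamma_n)\|_2
\le(\|\chi(\Gamma)\|_2+2Z)^2 .
\end{equation*}
Thus the variance term exceeds that of $R_n^0$ by at most $Cn^{-3/4}$.

For the bias we complexify $H$ and use
$1-\chi(x)=\mathrm{Re}\,[\mathrm i\tau/(x+\mathrm i\tau)]$. Put
$B=\mathrm i\tau(\Gamma+\mathrm i\tau)^{-1}S^*$, so that $\|B\|_2\le L$ and
$\|\Gamma^{1/2}B\|_2^2\le\tau L^2$. The resolvent identity and
$\Gamma\preceq\Gamma_n+\tau ZI$ give
\begin{align*}
\|\Gamma^{1/2}(\chi(\Gamma_n)-\chi(\Gamma))S^*\|_2^2
&\le\|\Gamma^{1/2}(\Gamma_n+\mathrm i\tau)^{-1}(\Gamma-\Gamma_n)B\|_2^2\\
&\le\frac{1+Z}\tau\,\|(\Gamma-\Gamma_n)B\|_2^2 .
\end{align*}
On $\{Z>n^{1/8}\}$ the last expression is at most $2\tau L^2Z^3$, and it
contributes at most $Cn^{-5/8}$ in expectation. The complement also contributes at
most $Cn^{-5/8}$, because splitting at $U=n^{1/4}$ shows that
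\begin{equation*}
\E\|(\Gamma-\Gamma_n)B\|_2^2\le\frac1n\E\left(U\|B^*X\|^2\right)
\le\frac{L^2}n\left(n^{1/4}\tau+Kn^{-1/2}\right)\le Cn^{-5/4}.
\end{equation*}
The triangle inequality now gives (\ref{approx}).

Write $\tau_n=\tau_1/\sqrt n$ and treat $n$ as a real variable. On $[n,n+1]$ each
term of $R_n^0/\sqrt n$ varies by a factor $1+O(1/n)$, uniformly in $\lambda_j$.
The substitution $x=\lambda_j\sqrt n/\tau_1$ therefore yields
\begin{equation*}
\sum_{n\ge N}\frac{R_n^0}{\sqrt n}\le\Big(1+\frac CN\Big)
\Big[2\tau_1L^2\int_0^\infty\frac{dx}{(1+x^2)^2}
+\frac{2\sigma^2T}{\tau_1}\int_0^\infty\frac{x^2\,dx}{(1+x^2)^2}\Big].
\end{equation*}
Both integrals equal $\pi/4$, so the bracket is $\pi\sigma L\sqrt T$. The remainder
in (\ref{approx}) adds at most $CN^{-1/16}$.

\emph{Lower bound.} Fix $N$, a sequence of predictors and $0<s<1$. Let $X$ be
centered Gaussian with eigenvalue $\lambda=T/d$ on orthonormal vectors
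$e_1,\dots,e_d$, and zero elsewhere. Let $Se_1,\dots,Se_d$ be independent centered
Gaussian vectors with covariance $\theta\Gamma_\varepsilon$, where
$\theta=s^2L^2/(d\sigma^2)$, and let $S$ vanish elsewhere. Then $\|S\|_2^2$ is a
mean of $d$ independent copies of $s^2L^2\|\varepsilon\|^2/\sigma^2$. Chernoff's
bound gives $\Prob(\|S\|_2>L)\le e^{-cd}$.

In an eigenbasis of $\Gamma_\varepsilon$ the model splits, given the inputs, into
independent scalar regressions on $\mathbb R^d$. The one with noise variance
$\sigma_l^2$ has posterior covariance $\sigma_l^2(n\Gamma_n+\theta^{-1}I_d)^{-1}$.
Put $x=\lambda\theta=s^2L^2T/(d\sigma)^2$. By Jensen's inequality the Bayes risk is
\begin{equation*}
\sigma^2\lambda\,\E\tr(n\Gamma_n+\theta^{-1}I_d)^{-1}\ge\frac{\sigma^2d\,x}{1+nx}.
\end{equation*}

Project each predictor onto the ball of radius $L\sqrt\lambda$ in
$L^2(\Prob_X;H)$. This does not increase its loss when $\|S\|_2\le L$. When
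$\|S\|_2>L$, the loss after projection is at most $4\lambda\|S\|_2^2$, and such $S$
contribute at most $Ce^{-cd}$ to its average risk. Summing over $N\le n\le d^3$, we
obtain
\begin{equation*}
\sup_{\mathcal M}\sum_{n\ge N}\frac{R_n}{\sqrt n}
\ge\sigma^2d\sqrt x\int_{Nx}^{d^3x}\frac{dy}{\sqrt y\,(1+y)}-Cd^3e^{-cd}.
\end{equation*}
Here $\sigma^2d\sqrt x=s\sigma L\sqrt T$, and the integral tends to $\pi$ as
$d\to\infty$. Letting $s\to1$ completes the proof. \done

\end{document}
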